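# Minimum dictionary size of the Gaussian kernel LMS algorithm, with and without pre-tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dictionary of a kernel least-mean-square (KLMS) filter sets a floor on its mean-square error. It may be drawn from the input distribution or tuned beforehand. In this paper, we determine how many elements tuning saves when the kernel is Gaussian and the input is a long Gaussian vector. With no restriction on centers or weights, the smallest useful dictionary has $\exp(H+O(\sqrt V))$ elements, where $H$ and $V$ are explicit functions of the bandwidth and the input spectrum. This threshold is common to all Volterra systems of bounded order. For Wiener systems, linear ones included, the best relative error with $\exp(H+t\sqrt V)$ elements tends to the Gaussian tail $1-\Phi(t)$. A dictionary that does not depend on the system attains this limit. For wide kernels, a dictionary drawn from the input distribution needs $\exp((2+o(1))H)$ elements, so pre-tuning reduces the size to its square root.

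**Index Terms:** Kernel LMS, dictionary design, nonlinear system identification, high-dimensional approximation, strong converse

## 1. Introduction

The KLMS algorithm [1] identifies a nonlinear system by adapting the weights of a kernel expansion. Its cost per sample is proportional to the number of kernel functions kept in the dictionary. These are commonly selected among the input samples, for instance by approximate linear dependence [2] or by coherence [3].

The analysis of Parreira *et al.* [4] gives the dictionary elements the distribution of the input. Chen, Gao, Richard and Bermudez [5] treat them as free parameters instead, with a view to designing dictionaries for specific applications. Their model evaluates any given dictionary. It does not say how small a tuned dictionary can be, or how much is gained over drawing it from the input distribution. An answer needs a lower bound that covers nearly coincident centers with very large weights of opposite signs.

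Exponential lower bounds for Gaussian expansions are known for oscillating targets such as parity [6], and sharp thresholds are known for polynomially many random features [7]. For free centers and weights, the classical tool is that an $M$-term expansion produces a matrix of rank at most $M$. This is used for powers of quadratic forms in [8], for superpositions of coherent states in [9], and for univariate Gaussian mixtures in [10]. The closest work is that of Cottier and Chabaud [11] on coherent state rank, which is our problem with complex centers. They obtain fixed-error bounds in one variable and ask for a multivariate extension. Exponential bounds in many variables have since been obtained for coherent and Gaussian state ranks [12, 13]. To our knowledge, none of these works gives the exact fixed-error exponent for any of the systems considered here, even the constant one.

In this paper, we derive non-asymptotic bounds that determine the logarithm of the minimum dictionary size to second order. The expansion has the same form as in source coding [14]. The lower bound starts from the rank observation in the form of [9], and averages a trace inequality along a flow of complex centers. The upper bound uses the same flow in real time. It combines Maurey's sampling argument [15] with the idea of isolating polynomial degrees by a few aligned centers [16]. We then locate the threshold for dictionaries drawn from the input distribution.

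## 2. KLMS model

### 2.1. Problem formulation

Let $x\sim\rho=\mathcal N(0,R_{xx})$ in $\mathbb R^L$, and let $\kappa(x,c)=\exp(-\|x-c\|^2/2\sigma^2)$. After a rotation, $R_{xx}=\mathrm{diag}(s_1^2,\dots,s_L^2)$, and we assume $s_j>0$. The reference signal is $f(x)$ plus independent zero-mean noise of variance $J_0$. The system $f$ is real and has unit norm in $L^2(\rho)$.

Given a dictionary $\omega=\{c_1,\dots,c_M\}$, KLMS applies the LMS rule to the weights of $\sum_i\alpha_i\kappa(x,c_i)$. Its mean-square error is $J_{\min,\omega}$ plus a nonnegative excess term [5], where

$$J_{\min,\omega}=J_0+\mathcal E(\omega,f),\qquad \mathcal E(\omega,f)=\min_\alpha\Big\|f-\sum_i\alpha_i\kappa(\cdot,c_i)\Big\|^2_{L^2(\rho)}.$$

### 2.2. Optimal dictionary

We study

$$\mathcal E^*(M,f)=\inf_{|\omega|\le M}\mathcal E(\omega,f)\in[0,1],$$

in which the dictionary may depend on $f$. Define

$$\zeta_j=\frac{s_j^2}{s_j^2+\sigma^2},\qquad \nu_j=\frac{\zeta_j^2}{1-\zeta_j^2},\qquad \ell_j=\log\frac1{\zeta_j},\qquad h_0=\frac12\sum_j\log(1+\nu_j),$$

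and $Z=\mathrm{diag}(\zeta_j)$. The location of the threshold and its squared width will be

$$H=\frac12\sum_j\big[(1+\nu_j)\log(1+\nu_j)-\nu_j\log\nu_j\big],\qquad V=2\sum_j\ell_j^2\,\nu_j(1+\nu_j).\tag{1}$$

Note that $H=h_0+\sum_j\ell_j\nu_j$.

## 3. Dictionary size analysis

### 3.1. Preliminaries and assumptions

Let $\mathcal F$ be the Bargmann space [17] of entire functions on $\mathbb C^L$, with orthonormal basis $z^m/\sqrt{m!}$, $m\in\mathbb N^L$. The exponentials $e_a(z)=e^{a^\top z}$ satisfy $\langle e_a,e_{a'}\rangle=e^{a^\top\overline{a'}}$. If $G\in\mathcal F$ has real Taylor coefficients, then $\langle e_a,G\rangle=G(a)$.

For an input $x$ and a center $c$, write

$$u_j=x_j/s_j,\qquad b_j=c_j/s_j,\qquad a_j=\sqrt{\nu_j}\,b_j.$$

By the closed form of the kernelized correlation matrix in [5], two normalized dictionary elements have inner product $e^{-\|a-a'\|^2/2}$. Hence

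$$\kappa(\cdot,c)/\|\kappa(\cdot,c)\|\ \longmapsto\ k_c:=e^{-\|a\|^2/2}e_a$$

preserves inner products. Both families are total, since Gaussian convolution is injective and an entire function that vanishes on $\mathbb R^L$ is zero. The map therefore extends to a unitary map $f\mapsto\hat f$ from $L^2(\rho)$ onto $\mathcal F$.

We compute it on the generating function $f_t=e^{t^\top u-\|t\|^2/2}=\sum_m \mathrm{He}_m(u)\,t^m/m!$ of the Hermite polynomials. In one coordinate,

$$E\{\kappa\}=\sqrt{1-\zeta}\;e^{-\zeta b^2/2},\qquad E\{\kappa^2\}=\sqrt{\tfrac{1-\zeta}{1+\zeta}}\;e^{-\zeta b^2/(1+\zeta)},$$

and weighting by $\kappa$ turns the law of $u$ into $\mathcal N(\zeta b,1-\zeta)$. Since $\hat f(a)=e^{\|a\|^2/2}E\{f\kappa\}/\|\kappa\|$, we get

$$\hat f_t(z)=e^{-h_0/2}\exp\Big(\tfrac12z^\top Zz+t^\top(I-Z^2)^{1/2}z-\tfrac12t^\top Zt\Big).\tag{2}$$

Let $A_j=\partial/\partial z_j$, whose adjoint is multiplication by $z_j$. By (2), the image of $\partial/\partial u_j$ is

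$$D_j=\frac{A_j-\zeta_jA_j^*}{\sqrt{1-\zeta_j^2}},\qquad\text{so that}\qquad A_j=\sqrt{1+\nu_j}\,D_j+\sqrt{\nu_j}\,D_j^*.\tag{3}$$

The analysis rests on the positive operator

$$W=h_0+\sum_j\ell_jA_j^*A_j,$$

which multiplies $z^m$ by $h_0+\sum_j\ell_jm_j$. It moves centers without increasing their number:

$$e^{-sW}e_a=e^{-sh_0}e_{Z^sa},\qquad s\in\mathbb C.\tag{4}$$

We denote by $F_f(w)=\|\mathbf 1_{\{W\le w\}}\hat f\|^2$ its distribution function for the system $f$.

Sections 3.2 and 3.3 hold for all $L$, $\sigma$ and $R_{xx}$. Sections 3.4 and 3.5 let $L\to\infty$ under the following assumptions.

**Assumption 1.** *The $s_j^2$ stay in a fixed compact subset of $(0,\infty)$, and $\sigma_0^2\le\sigma^2\le L^\gamma$ for fixed $\sigma_0>0$ and $\gamma<1/2$.*

**Assumption 2.** *For each $\delta>0$ there is a degree $d$, independent of $L$, such that $f$ is within $\delta$ in $L^2(\rho)$ of a unit-norm polynomial of degree at most $d$.*

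Assumption 2 covers all Volterra systems of bounded order. By Hermite truncation, it also covers all systems with $E\|\nabla f\|^2$ bounded. By a *Wiener system* we mean $f(x)=\varphi(h^\top x)$, with $h^\top R_{xx}h=1$ and a fixed square-integrable $\varphi$. Such systems satisfy the assumption too.

### 3.2. Arbitrary dictionaries

Let $g=\sum_{i=1}^M\alpha_ie_{a_i}$, with complex $\alpha_i$ and $a_i$. Let $\Lambda$ be diagonal with $0\le\Lambda\le I$, and let $P$ be a real polynomial. We first show that

$$\Big|\sum_i\alpha_i\,e^{a_i^\top\Lambda a_i/2}\,P\big((I-\Lambda)^{1/2}a_i\big)\Big|\le\sqrt M\,\|P\|\,\|g\|.\tag{5}$$

Set $a'=(\Lambda/2)^{1/2}a$ and $a''=(I-\Lambda)^{1/2}a$. The map $e_a\mapsto e_{a'}\otimes e_{a'}\otimes e_{a''}$ preserves inner products. Apply it to $g$ and pair the third factor with $P$. This gives the tensor

$$\sum_i\alpha_iP(a_i'')\;e_{a_i'}\otimes e_{a_i'},$$

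of norm at most $\|P\|\|g\|$. Its coefficients in the orthonormal basis form a matrix of rank at most $M$, whose Frobenius norm is the norm of the tensor. The trace of this matrix is the sum in (5), because $\sum_m(a')^{2m}/m!=e^{a^\top\Lambda a/2}$. The modulus of the trace is at most $\sqrt M$ times the Frobenius norm, which proves (5).

Now let $f$ be a polynomial of degree at most $d$. Replacing each $\mathrm{He}_m(u)$ by $z^m$ gives a polynomial $f^\circ$ of unit norm in $\mathcal F$. By (2),

$$\hat f(z)=e^{-h_0/2}e^{z^\top Zz/2}P_0\big((I-Z^2)^{1/2}z\big),\qquad P_0=\exp\Big(-\tfrac12\sum_j\zeta_jA_j^2\Big)f^\circ.$$

Every polynomial $G$ of degree at most $d$ satisfies $\sum_j\|A_j^2G\|^2\le d^2\|G\|^2$. Thus $\sum_j\zeta_jA_j^2$ has norm at most $d\sqrt L$ on such polynomials, and

$$\|P_0\|\le\sum_{k\le d/2}\frac{(d\sqrt L/2)^k}{k!}\le\big(e\sqrt L\big)^{d/2}.$$

Fix $w\ge3$, and set $\theta=\frac12-\frac1w$ and $\Lambda=Z^{2/w}$. By (4),

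$$\langle e^{\theta W}e_a,\hat f\rangle=e^{\theta h_0}\hat f(Z^{-\theta}a)=e^{-h_0/w}\,e^{a^\top\Lambda a/2}\,P\big((I-\Lambda)^{1/2}a\big).$$

Here $P(z)=P_0(\Gamma z)$, where $\Gamma$ is diagonal and

$$\Gamma_{jj}^2=\frac{(1-\zeta_j^2)\,\zeta_j^{-2\theta}}{1-\zeta_j^{2/w}}\le\frac{w}{\zeta_{\min}},$$

since $1-y^{1/w}\ge(1-y)/w$ on $[0,1]$. Hence $\|P\|^2\le(ew\sqrt L/\zeta_{\min})^d$.

For real $s$, the function $e^{\mathrm isW}g$ has the same norm as $g$ and is again a sum of $M$ exponentials. Applying (5) to it yields

$$\big|\langle e^{\theta W}e^{\mathrm is(W-w)}g,\hat f\rangle\big|\le\sqrt M\,\|P\|\,\|g\|.$$

Average over $s$ with the Cauchy law of scale $\theta$. The factor $e^{\mathrm is(W-w)}$ becomes $e^{-\theta|W-w|}$. With $\chi(v)=\min\{1,e^{2\theta(v-w)}\}$, we obtain

$$|\langle\chi(W)g,\hat f\rangle|\le e^{-\theta w}\sqrt M\,\|P\|\,\|g\|.$$

Since $0\le1-\chi\le\mathbf 1_{\{v\le w\}}$, the remaining part of $\langle g,\hat f\rangle$ has modulus at most $\sqrt{F_f(w)}\,\|g\|$. Finally, $\sqrt{1-\mathcal E(\omega,f)}$ is the maximum of $|\langle g,\hat f\rangle|/\|g\|$ over the span of the dictionary. We have proved the following result.

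**Theorem 3.1** (Lower bound). *Let $f$ be a unit-norm polynomial of degree at most $d$. For all $M\geq1$ and $w\ge3$,*

$$\sqrt{1-\mathcal E^*(M,f)}\ \le\ \sqrt{F_f(w)}+\Big[M\,e^{2-w}\big(ew\sqrt L/\zeta_{\min}\big)^d\Big]^{1/2}.$$

*The bound remains valid if complex centers are allowed.*

### 3.3. A pre-tuned dictionary

Fix $w\ge3$, and set $\tau=(\log2)/w$ and $N=\lceil4/\tau^2\rceil$. Draw $K$ independent seeds $c_i\sim\rho$, and replace each by a string of real centers:

$$\omega_{K,w}=\big\{Z^{k\tau-1/2}c_i:\ 1\le i\le K,\ \ k\in\mathbb N,\ \ N/2\le k\le N\big\}.\tag{6}$$

This dictionary has at most $5w^2K$ elements and does not depend on the system.

Let $f$ be as in Theorem 3.1. Define $\tilde f$ by multiplying its $m$-th Hermite coefficient by $\prod_j\zeta_j^{-m_j/2}$, so that $\|\tilde f\|^2\le\zeta_{\min}^{-d}$. Then

$$E_{c\sim\rho}\{\tilde f(c)\,k_c\}=e^{-W/2}\hat f.\tag{7}$$

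It suffices to check this on $f_t$, for which $\tilde f=f_{Z^{-1/2}t}$, and in one coordinate. With $b$ standard normal, the left side is

$$E\Big\{e^{(t/\sqrt\zeta+\sqrt\nu z)b-\nu b^2/2-t^2/2\zeta}\Big\}=\frac{1}{\sqrt{1+\nu}}\exp\Big(\tfrac12\zeta^2z^2+t\sqrt{\zeta(1-\zeta^2)}\,z-\tfrac12\zeta t^2\Big).$$

By (2), this equals $e^{-h_0/2}\hat f_t(\sqrt\zeta z)$, which is the right side.

We invert $e^{-W/2}$ on the lower part of the spectrum. For $v\ge0$, let

$$\chi(v)=\Pr\{\mathrm{Binomial}(N,y)\ge N/2\},\qquad y=e^{-\tau v}.$$

This is a combination of the powers $y^k$ with $N/2\le k\le N$. By (4), the function

$$\psi=\chi(W)\,e^{W/2}\,\frac1K\sum_{i=1}^K\tilde f(c_i)\,k_{c_i}$$

therefore lies in the span of the dictionary (6).

By the Chernoff bound, $(4y(1-y))^N$ dominates $\chi^2$ for $v\ge w$, and dominates $(1-\chi)^2$ for $v\le w$. If $v=w+r$ with $r\ge1$, then

$$4y(1-y)\le e^{-\tau r}(1+\tau r)\le\exp\Big(-\frac{\tau^2r^2}{2(1+\tau r)}\Big)\le e^{-\tau^2r/4}.$$

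Hence $\chi^2(v)\le e^{-r}$, and $\sup_{v\ge0}\chi^2(v)e^v\le e^{w+1}$. If $v=w-r$ with $0\le r\le w$, then

$$4y(1-y)=1-(e^{\tau r}-1)^2\le e^{-\tau^2r^2},$$

so that $(1-\chi(v))^2\le e^{-4r^2}$.

By (7), $\psi$ has mean $\chi(W)\hat f$. Since $\|k_c\|=1$, its variance is at most $e^{w+1}\|\tilde f\|^2/K$. Adding the squared bias gives the next result.

**Theorem 3.2** (Upper bound). *Let $f$ be a unit-norm polynomial of degree at most $d$. For all $K\ge1$, $w\ge3$ and $r\ge0$,*

$$E\{\mathcal E(\omega_{K,w},f)\}\ \le\ 1-F_f(w-r)+e^{-4r^2}+\frac{e^{w+1}}{K\,\zeta_{\min}^{d}}.$$

### 3.4. Threshold analysis

It remains to evaluate $F_f$. For later use, consider more generally $B_j=\sqrt{1+\mu_j}\,D_j+\sqrt{\mu_j}\,D_j^*$ with $\mu_j\ge0$, and weights $p_j\ge0$. The relation $[D_j,D_j^*]=I$ gives

$$\sum_jp_j(B_j^*B_j-\mu_j)=\sum_jp_j(1+2\mu_j)D_j^*D_j+Y+Y^*,\tag{8}$$

where

$$Y=\sum_j\beta_jD_j^2,\qquad\beta_j=p_j\sqrt{\mu_j(1+\mu_j)},\qquad[Y,Y^*]=2\|\beta\|^2+4\sum_j\beta_j^2D_j^*D_j.\tag{9}$$

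The operator $D_j^*D_j$ multiplies the image of $\mathrm{He}_m$ by $m_j$. For $f$ of degree at most $d$, the Cauchy–Schwarz inequality gives $\|Y\hat f\|\le d\|\beta\|$. Then (9) gives $\|Y^*\hat f\|\le(d+2)\|\beta\|$. Therefore

$$\Big\|\sum_jp_j(B_j^*B_j-\mu_j)\hat f\Big\|\le d\max_jp_j(1+2\mu_j)+(2d+2)\|\beta\|.\tag{10}$$

Let $\bar\nu=\sum_j\nu_j$. Under Assumption 1,

$$\bar\nu\asymp L/\sigma^4\ge L^{1-2\gamma},\qquad H\asymp\bar\nu\log(2+\sigma^2),\qquad V\asymp\bar\nu\log^2(2+\sigma^2).$$

Thus $H=O(L)$, $\sqrt V=o(H)$, and $V$ grows at least as a power of $L$.

We may restrict attention to $H/2\le\log M\le2H$, since $\mathcal E^*$ is monotone in $M$. Put $r=V^{1/4}$. Apply Theorem 3.1 with $w=\log M+r$. Apply Theorem 3.2 with $w=\log M-r$ and $K=\lfloor M/5w^2\rfloor$. For fixed $d$, all error terms are at most $e^{-r/2}L^{O(1)}$, so

$$1-F_f(\log M+r)-o(1)\le\mathcal E^*(M,f)\le E\{\mathcal E(\omega_{K,w},f)\}\le1-F_f(\log M-2r)+o(1).\tag{11}$$

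Take $\mu_j=\nu_j$ and $p_j=\ell_j$. By (3), the left side of (8) is then $W-H$. Moreover, $2\|\beta\|^2=V$ and $\beta_j=\ell_j/(2\sinh\ell_j)\le1/2$. Inequality (10) gives $\|(W-H)\hat f\|=O(\sqrt V)$. By Chebyshev's inequality, $F_f$ rises from $0$ to $1$ within $O(\sqrt V)$ of $H$.

Suppose now that $f$ is a Wiener system with polynomial $\varphi$, and let $T=Y/\sqrt V$. On images of polynomials of any fixed degree, $T$ and $T^*$ are uniformly bounded. By (8) and (9), we also have, in operator norm on these spaces,

$$(W-H)/\sqrt V=T+T^*+o(1),\qquad TT^*=T^*T+I+o(1).$$

The vector $Y\hat f$ is the image of $(\sum_j\beta_jh_j^2s_j^2)\,\varphi''(h^\top x)$, whose norm is bounded. Hence $\|T\hat f\|\to0$.

Expand $\langle(T+T^*)^k\hat f,\hat f\rangle$ and move every $T$ to the right. The resulting terms $\langle T^j\hat f,T^i\hat f\rangle$ vanish in the limit unless $i=j=0$. The coefficient of that term is the number of pairings of $k$ objects, which is the $k$-th standard normal moment. By the method of moments, $F_f(H+t\sqrt V)\to\Phi(t)$ uniformly in $t$, where $\Phi$ is the standard normal distribution function.

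Finally, $\sqrt{\mathcal E(\omega,f)}$ is the distance from $f$ to a subspace, so it is 1-Lipschitz in $f$ for every $\omega$. The dictionary in (11) does not depend on $d$. The conclusions thus pass from polynomials to the systems they approximate.

**Theorem 3.3** (Minimum dictionary size). *Let Assumptions 1 and 2 hold, and suppose that $(\log M-H)/\sqrt V\to t\in[-\infty,+\infty]$.*

1. *If $t=-\infty$, then $\mathcal E^*(M,f)\to1$. If $t=+\infty$, then $\mathcal E^*(M,f)\to0$.*
2. *If $f$ is a Wiener system, then $\mathcal E^*(M,f)\to1-\Phi(t)$.*

*These limits are attained in expectation by dictionaries of the form (6), which do not depend on $f$.*

Below the threshold, no choice of centers and weights does asymptotically better than the zero filter.

### 3.5. Dictionaries drawn from the input distribution

Let $c_1,\dots,c_M$ be drawn independently from $\rho$ and then kept fixed. Suppose in addition that $\sigma\to\infty$, and put $\lambda=\log\sigma^4$. Then

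$$\log\frac1{\nu_j}=\lambda+O(1),\qquad\log\frac L{\bar\nu}=\lambda+O(1),\qquad2H=\bar\nu\lambda+O(\bar\nu)=o(L).$$

Fix $\delta\in(0,1)$ and $\epsilon=\delta/4$. As above, we may take $f$ to be a polynomial of fixed degree.

*Spectrum.* Let $\Sigma G=E\{\langle G,k_c\rangle k_c\}$. Explicitly,

$$\Sigma G(z)=E\{e^{-\|a\|^2+a^\top z}G(a)\},\qquad a_j\sim\mathcal N(0,\nu_j)\ \text{independent}.$$

Define $q_j\in(0,1)$ by $q_j/(1-q_j)^2=\nu_j$, let $Q=\mathrm{diag}(q_j)$, and set

$$g_t(z)=\exp\Big(\tfrac12z^\top Qz+t^\top(I-Q^2)^{1/2}z-\tfrac12t^\top Qt\Big).$$

Since $1/\nu_j+2-q_j=1/q_j$, a Gaussian integral gives $\Sigma g_t=\det(I-Q)\,g_{Qt}$, a form of Mehler's formula. The coefficient $g^{(m)}$ of $t^m$ in $g_t$ is therefore an eigenvector of $\Sigma$, with eigenvalue $\prod_j(1-q_j)q_j^{m_j}$.

Up to normalization, $g_t$ is (2) with $Q$ in place of $Z$. Hence the $g^{(m)}$ form an orthogonal basis, with $\|g^{(m)}\|^2=\det(I-Q^2)^{-1/2}/m!$. They satisfy $B_j^*B_jg^{(m)}=m_jg^{(m)}$, where

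$$B_j=\frac{A_j-q_jA_j^*}{\sqrt{1-q_j^2}}=\frac{(1-q_j\zeta_j)D_j+(\zeta_j-q_j)D_j^*}{\sqrt{(1-q_j^2)(1-\zeta_j^2)}}.$$

As $q_j\sim\nu_j\sim\zeta_j^2$, this has the form used in (8), with $\mu_j\sim\nu_j$ uniformly in $j$.

Let $\Pi_n$ project onto the span of the $g^{(m)}$ with $|m|<n$. With $p_j=1$, the right side of (10) is $O(\sqrt{\bar\nu})$. Chebyshev's inequality gives

$$\|\Pi_n\hat f\|\to1\ \ \text{if } n=\lceil(1+\epsilon)\bar\nu\rceil,\qquad\|\Pi_n\hat f\|\to0\ \ \text{if } n=\lceil(1-\epsilon)\bar\nu\rceil.\tag{12}$$

For both values of $n$,

$$\Sigma\ge e^{-n\lambda-O(\bar\nu)}\ \text{ on }\operatorname{ran}\Pi_n,\qquad\Sigma\le e^{-n\lambda+O(\bar\nu)}\ \text{ on }\ker\Pi_n.\tag{13}$$

*Sufficiency.* Let $\log M\ge(2+\delta)H$, $n=\lceil(1+\epsilon)\bar\nu\rceil$ and $G=\Sigma^{-1}\Pi_n\hat f$. The expansion $M^{-1}\sum_i\langle G,k_{c_i}\rangle k_{c_i}$ has mean $\Pi_n\hat f$. Its variance is at most

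$$\langle\Sigma G,G\rangle/M\le e^{n\lambda+O(\bar\nu)}/M\to0.$$

By (12), $E\{\mathcal E(\omega,f)\}\to0$.

*Necessity.* Let $\log M\le(2-\delta)H$ and $n=\lceil(1-\epsilon)\bar\nu\rceil$, so that

$$Me^{-n\lambda}\le e^{-\epsilon\bar\nu\lambda+O(\bar\nu)}.\tag{14}$$

Let $\mathcal V_i=\operatorname{ran}\Pi_n+\operatorname{span}(k_{c_1},\dots,k_{c_i})$, and let $\Delta_i$ be the distance from $k_{c_i}$ to $\mathcal V_{i-1}$. We first bound all the $\Delta_i$ from below.

Let $\pi(b)$ be the vector of products $\prod_{j\in S}b_j$ over the $n$-element subsets $S$ of $\{1,\dots,L\}$. Write $\pi_i$ for its value at the $i$-th center. Let $P_i$ be the projector onto the span of $\pi_1,\dots,\pi_{i-1}$. For a real unit vector $\xi\in\ker P_i$, set

$$G(z)=e^{z^\top Qz/2}\sum_{|S|=n}\xi_S\prod_{j\in S}\frac{z_j}{\sqrt{\nu_j}}.$$

Each summand is a multiple of $g^{(m)}$, with $m$ the indicator of $S$. Hence $\Pi_nG=0$ and $\|G\|^2\le e^{n\lambda+O(\bar\nu)}$. Also,

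$$\langle k_c,G\rangle=e^{-a^\top(I-Q)a/2}\;\xi^\top\pi(b),$$

so $G\perp\mathcal V_{i-1}$. Optimizing over $\xi$ gives

$$\Delta_i^2\ge e^{-n\lambda-O(\bar\nu)-\|a_i\|^2}\big(\|\pi_i\|^2-\|P_i\pi_i\|^2\big).\tag{15}$$

The vector $b$ of a given center is standard normal. Except with probability exponentially small in $L$, it satisfies $\|b\|^2\le2L$ and has at least $L/2$ entries of modulus at least $1/2$. Since $\log M=o(L)$, this holds for all centers with probability tending to one. In that case

$$\|a_i\|^2=O(\bar\nu),\qquad\|\pi_i\|^2\ge4^{-n}\binom{\lceil L/2\rceil}{n}\ge\Big(\frac L{8n}\Big)^n\ge e^{n\lambda-O(\bar\nu)}.$$

Next, condition on the earlier centers. Since $E\{\pi_i\pi_i^\top\}=I$, we have $E\|P_i\pi_i\|^2\le M$. Gaussian hypercontractivity [18, Ch. 5] states that $\|U\|_{2p}\le(2p-1)^{n/2}\|U\|_2$ for $p\ge1$ and any polynomial $U$ of degree at most $n$ in Gaussian variables. Applied entrywise, with Minkowski's inequality, it gives

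$$E\|P_i\pi_i\|^{2p}\le\big((2p-1)^nM\big)^p.$$

With $p=1/\epsilon$, Markov's inequality and (14) yield

$$\Pr\Big\{\|P_i\pi_i\|^2>\tfrac12(L/8n)^n\Big\}\le e^{-\bar\nu\lambda+O(\bar\nu)}=o(1/M).$$

By (15), there is a constant $C$ such that the event $\Omega=\{\min_i\Delta_i^2\ge e^{-C\bar\nu}\}$ has probability tending to one.

Let $r_i$ be the residual of $\hat f$ after projection onto $\mathcal V_i$. On $\Omega$,

$$\|r_{i-1}\|^2-\|r_i\|^2=\frac{|\langle r_{i-1},k_{c_i}\rangle|^2}{\Delta_i^2}\le e^{C\bar\nu}|\langle r_{i-1},k_{c_i}\rangle|^2.$$

The residual $r_{i-1}$ is independent of $c_i$, lies in $\ker\Pi_n$, and has norm at most one. By (13) and (14),

$$E\{\mathbf 1_\Omega\,(\|r_0\|^2-\|r_M\|^2)\}\le Me^{-n\lambda+O(\bar\nu)}\to0.$$

Since $\|r_0\|\to1$ by (12) and $\mathcal E(\omega,f)\ge\|r_M\|^2$, we conclude that $E\{\mathcal E(\omega,f)\}\to1$.

**Theorem 3.4** (Gain from pre-tuning). *Let Assumptions 1 and 2 hold, let $\sigma\to\infty$, and let $\omega$ consist of $M$ independent draws from the input distribution. For every fixed $\delta\in(0,1)$,*

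$$E\{\mathcal E(\omega,f)\}\to\begin{cases}1&\text{if }\log M\le(2-\delta)H,\\[2pt]0&\text{if }\log M\ge(2+\delta)H.\end{cases}$$

*The threshold size is thus the optimal one raised to the power $2+o(1)$.*

## 4. Examples

In this section, we evaluate the formulas in three settings. The numerical values come from (1), not from simulation.

First, consider white input of variance $s^2$ and a fixed bandwidth. By Theorem 3.3, the smallest dictionary that fits a Wiener system with relative error $\varepsilon\in(0,1)$ satisfies

$$\log M=H+\sqrt V\,\Phi^{-1}(1-\varepsilon)+o(\sqrt L).\tag{16}$$

| $\sigma/s$ | $\nu_j$ | $H/L$ | $\sqrt{V/L}$ |
|---|---|---|---|
| 1/2 | 16/9 | 0.908 | 0.701 |
| 1 | 1/3 | 0.375 | 0.654 |
| 2 | 1/24 | 0.087 | 0.474 |

The first row has the bandwidth ratio of the first experiment in [5], whose system is of Wiener type. Delay lines fed by the autoregressive input of that experiment also satisfy Assumption 1, because the spectral density is bounded above and away from zero.

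Second, let $\sigma^2=L^\gamma$ with $0<\gamma<1/2$. Then

$$H\sim\gamma\,\operatorname{trace}(R_{xx}^2)\,L^{-2\gamma}\log L.$$

The dictionary (6) succeeds with $e^{(1+o(1))H}$ elements, whereas independent input samples need $e^{(2+o(1))H}$. The exponent $1/2$ marks a real change of behavior. If $\sqrt L\le\sigma^2\le L^{O(1)}$, then (10) gives $\|W\hat f\|=O(\log L)$ for fixed degree. By Theorem 3.2, polynomially many elements then reach any fixed accuracy.

Third, take $f=1$. By (2), $\hat f$ is a product of squeezed vacuum states with mean photon numbers $\nu_j$. The $k_c$ are coherent states, and $1-\mathcal E$ is the fidelity. Theorem 3.1 allows complex centers, so (16) also gives the logarithm of the $\varepsilon$-approximate coherent state rank [11] of $L$ copies of a squeezed vacuum.

## 5. Conclusion and perspectives

In this paper, we determined the minimum dictionary size of a long Gaussian KLMS filter. Knowledge of the input covariance suffices to attain it. For Wiener systems, knowledge of the system improves neither of the first two terms of $\log M$. For wide kernels, pre-tuning halves the exponent needed by a dictionary drawn from the input distribution.

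These results concern the error floor $J_{\min,\omega}$. The strings in (6) are tightly clustered, and we make no claim about the time KLMS needs to approach that floor. The Gaussian input model also matters: if $\|x\|$ were constant, two elements would approximate any linear system. The minimum size under a constraint on convergence time remains open, as does the exact threshold of random dictionaries at fixed bandwidth.
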